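\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Tr}{T_{\mathrm{rand}}}
\newcommand{\Td}{T_{\mathrm{det}}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}

\begin{document}
\title{How much redistribution does\\ parallel multiple selection need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Deterministic time optimal algorithms for parallel selection redistribute their data. We ask how much of this is necessary for comparison-based algorithms on a congested clique with $p$ nodes and $n=p^2$ elements, where a node may exchange $O(p)$ words per round.

If at most $V$ elements may be sent, with $cp\log n\le V\le n/16$ for a constant $c$, then finding the median deterministically takes $\frac np\big(\log\log\frac nV\pm O(\log\log\log\frac nV)\big)$ parallel comparisons. Hence a deterministic time optimal algorithm must send a constant fraction of the input, however many rounds it uses. For every set of $r$ ranks and every $V$ with $rp\log n\le V\le n$, we determine the optimal time up to constant factors in the time and in $V$, both for deterministic and for Las Vegas algorithms. For some rank sets even Las Vegas algorithms cannot be time optimal without sending $\Omega(n)$ elements.

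In contrast, if the elements are edge weights known to both endpoints, the median can be found deterministically in optimal time and $O(\log^*n)$ rounds while sending only $O(n^{1/2+\varepsilon})$ elements, besides control information.
\end{abstract}

\section{Introduction}
A parallel selection algorithm discards elements until only the wanted ones remain. The survivors may all sit in a few nodes, which then work while the others wait. Nowicki's multiple selection algorithm~\cite{Nowicki} prevents this by spreading the survivors evenly after each phase. As a result it may send $\Theta(n)$ elements in order to output one. In this paper we determine how much of this traffic is unavoidable.

\subsection{Complexity measurements}
We use the following measures.
\begin{itemize}
\item The \emph{time} is the sum, over all rounds, of the largest number of operations that a node performs in the round. The \emph{comparison time} is defined in the same way, but counts only comparisons of input elements.
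\item The \emph{volume} is the total number of words sent.
\item An element is \emph{moved} if it is sent at least once.
\end{itemize}
In our trade-offs, the upper bounds are on time and volume. The lower bounds are on comparison time and restrict only the number of moved elements. They allow any number of rounds and any amount of other communication. Logarithms are binary.

\subsection{About the multiple selection problem}
We are given $n$ distinct elements and a set $K\subseteq\{1,\dots,n\}$ of $r\ge1$ ranks, and must find the elements with these ranks. The set $K$ cuts $\{1,\dots,n\}$ into at most $2r+1$ \emph{segments}: the single ranks of $K$, and the maximal blocks of consecutive ranks outside $K$. Let $\Delta_1\ge\Delta_2\ge\cdots$ be their sizes. The sequential complexity is of order
\[
\OPT(K)=n+\sum_i\Delta_i\log\frac n{\Delta_i}
\]
\cite{DM,KMMS}. An algorithm on $p$ nodes is \emph{time optimal} if its time is $O(\OPT(K)/p)$.

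\subsection{About redistribution}
Our answer depends on two further parameters,
\[
s(K,V)=\min\Big\{s\ge1:\sum_{i>s}\Delta_i\le V\Big\},\qquad
d(K)=\max_{k\in K}\min(k,n+1-k).
\]
Define
\begin{align*}
\Tr(K,V)&=\frac{\OPT(K)}p+\frac np\log s(K,V),\\
\Td(K,V)&=\Tr(K,V)+\frac np\log\log\Big(4+\frac{d(K)}V\Big).
\end{align*}
For $n=p^2$ and $rp\log n\le V\le n$, these are the optimal times of Las Vegas and of deterministic comparison-based algorithms with volume $V$, up to constant factors in the time and in $V$ (Theorem~\ref{thm:main}). For the deterministic median we also find the leading constant (Theorem~\ref{thm:median}). Finally, we show that the double logarithm disappears when every element is stored at two suitably chosen nodes (Theorem~\ref{thm:two}).

\section{Previous and related results}
\subsection{BSP and congested clique}
Tiskin~\cite{Tiskin} used regular sampling to select in optimal time and $O(\log\log p)$ rounds. Nowicki~\cite{Nowicki} selects $r$ ranks in time $O(\frac np\log(r+1))$ and $O(\log^*_{r+1}n)$ rounds. Both algorithms are deterministic and use linear volume. The algorithm of Saukas and Song~\cite{SS} sends little data, but its worst-case time is $\Theta(\frac np\log p)$~\cite{Boxer}. Partially sorting the local data in advance reduces the factor $\log p$ to $\log\log p$; see~\cite{AAGR,Plaxton}. With randomization, a single rank can be selected in optimal time and sublinear volume~\cite{HSM}, using the sampling of Floyd and Rivest~\cite{FR}.

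\subsection{Networks of low expansion}
The closest earlier work is Plaxton's deterministic lower bound of $\Omega(\frac np\log\log p)$ for selection on networks of low expansion, such as meshes and hypercubes~\cite{Plaxton}. The factor $\log\log p$ for data that can hardly move is due to him. So is the plan of trapping the relevant elements in ever smaller sets of nodes, which we follow in Section~\ref{sec:adv}. His theorem does not apply to a fully connected network, as noted in~\cite{HSM}, and there time $O(n/p)$ is achievable.

To our knowledge, the following are new: the dependence on the number of moved elements, its sharp leading constant, the deterministic and randomized characterizations for all rank sets, and the result for two copies. The sharp constant comes from a volume argument that adapts ideas of Stanley~\cite{Stanley} and of Kahn and Kim~\cite{KK}.

\section{Congested clique model}
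There are $p$ nodes, and any two can communicate directly. We take $n=p^2$, where $p$ is large and, to avoid rounding, a perfect square.
\begin{itemize}
\item Every node starts with $p$ elements and knows $K$ and $V$.
\item An element carries a name, which is its initial position. Its value can only be copied, sent and compared. A node can compare two elements only if it holds both.
\item A word is an element or $O(\log n)$ bits. In one round a node may send and receive $O(p)$ words, at the cost of one operation each.
\item For each $k\in K$, some node must finally name the element of rank $k$.
\end{itemize}
Randomized algorithms are Las Vegas. They are always correct, and their costs are expectations on a worst-case input.

Limiting the traffic per node gives the BSP form of the congested clique. Lenzen's routing~\cite{Lenzen} simulates such a round by $O(1)$ rounds with one word per link, and we do not charge for that simulation. The distinction does not affect the lower bounds. For $r\le\sqrt p$ it does not affect the algorithms of Section~\ref{sec:alg} either, since they put only $O(1)$ words on a link in a round.

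\section{Regular sampling with few messages}
\subsection{Weighted regular samples}
Let $X$ be a multiset of weighted elements with total weight $W>0$, and let $F_X(y)$ be the weight of its elements that are at most $y$. The \emph{$h$-sample} of $X$ contains, for each $i=1,\dots,h$, the smallest $x$ with $F_X(x)\ge iW/h$, taken with weight $W/h$. For $h\ge2$, recursive linear-time weighted selection computes it in time $O(|X|\log h+h)$. To \emph{compress} a multiset, we split it into parts and replace each part by its $h$-sample. The next lemma is a weighted form of the composition lemma in~\cite{Nowicki}.

\begin{lemma}\label{lem:sample}
Let $Y$ arise from a set $X$ of $W$ elements of weight one by at most four compressions. An interval of values containing no element of $Y$ contains at most $4W/h$ elements of $X$.
\end{lemma}
\begin{proof}
Sampling a part of weight $W'$ preserves its weight and rounds its function $F$ down to a multiple of $W'/h$. So one compression lowers $F$ by at most $W/h$, and $F_X-4W/h\le F_Y\le F_X$. Since $F_Y$ does not grow across the interval, $F_X$ grows by at most $4W/h$. \qed
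\end{proof}

\subsection{One phase}
Divide the nodes into $\sqrt p$ groups of size $\sqrt p$. For $1\le i\le p$, \emph{tree $i$} has node $i$ as its root. The children of the root are the members numbered $i\bmod\sqrt p$ of all groups, and the children of such a member are all nodes of its group. Sending $h$ words along every edge of trees $1,\dots,r$ takes time $O(h(r+\sqrt p))$ and volume $O(hrp)$.

All nodes know a common set of \emph{pivots} and their ranks. The pivots cut the other elements into \emph{intervals}. An interval and its elements are \emph{active} if the interval contains a rank from $K$. Every active element is \emph{listed}, under its interval, at exactly one node. The \emph{load} is the largest number of elements listed at a node. When no interval is active, all wanted elements are pivots and the problem is solved.

A \emph{phase} with parameter $h$ splits some of the at most $r$ active intervals, using a separate tree for each. Every node computes the $h$-sample of its listed elements in the interval. The samples are compressed in each group and then at the root, which sends the resulting $h$ elements down as new pivots. The nodes partition their lists by these pivots. The counts are summed up the tree, and the ranks of the pivots are sent down. Lemma~\ref{lem:sample} gives the following.

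\begin{lemma}\label{lem:phase}
Let $h\ge8$ and $h(r+\sqrt p)=O(p)$. A phase splits each chosen interval of size $W$ into intervals of size at most $4W/h$. With load $\lambda$, it takes $O(1)$ rounds, volume $O(hrp)$, and time $O(\lambda\log h)$ plus an overhead of $O(h(r+\sqrt p)\log h)$.
\end{lemma}

A \emph{halving phase} has $h=8$. Until the end of Section~\ref{sec:alg} we assume $rp\log n\le V\le n$. Then $O(\log n)$ halving phases have total volume $O(V)$ and total overhead $O((r+\sqrt p)\log n)=O(p)$.

\subsection{Redistribution of elements}
A segment consisting of a rank of $K$ has that rank as its \emph{border}. The borders of any other segment are the one or two ranks of $K$ adjacent to it. An active interval that meets a segment contains one of its borders.

\begin{lemma}\label{lem:finish}
If $N$ elements are active and the load is at most $p$, the computation can be finished deterministically in time $O(\OPT(K)/p)$, volume $O(N+V)$ and $O(\log n)$ rounds.
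\end{lemma}
\begin{proof}
Apply halving phases to all active intervals. Redistribute before the first phase, and again whenever the number of active elements has halved since the last redistribution. To redistribute, number the active elements by prefix sums in tree~1, and send element $j$, with the index of its interval, to node $1+(j\bmod p)$. The redistributions send at most $2N$ elements in total, and each takes time linear in the load plus $O(r+\sqrt p)$.

Let $N_i$ be the number of active elements after $i$ phases. The load in the next phase is at most $2N_i/p+1$, so it remains to bound $\sum_iN_i$. After $i$ phases the active intervals have size at most $n/2^i$. At most two of them meet a given segment, so a segment of size $\Delta$ has at most $\min(\Delta,2n/2^i)$ active elements. Summed over $i$, this is $O(\Delta+\Delta\log(n/\Delta))$. Hence $\sum_iN_i=O(\OPT(K))$. \qed
\end{proof}

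\section{Postponing the redistribution}\label{sec:alg}
Write $s=s(K,V)\le3r$ and $d=d(K)$. \emph{Mark} the borders of the $s$ largest segments. At most $2s$ ranks are marked. An active interval without a marked rank avoids these $s$ segments, so all such intervals together contain at most $V$ elements. It therefore suffices to reach the following state.
\begin{quote}
$(*)$ Every marked rank belongs to a pivot or to an interval of size $O(V/s)$.
\end{quote}
In this state $O(V)$ elements are active, and Lemma~\ref{lem:finish} finishes with volume $O(V)$.

\subsection{Preprocessing}
\begin{lemma}\label{lem:trim}
In time $O(p)$, volume $O(p\log n)$ and $O(\log n)$ rounds, we can deterministically ensure that all active intervals have size at most $4d$.
\end{lemma}
\begin{proof}
Assume $d\le n/4$, as otherwise there is nothing to do. Each node selects its elements of local ranks $1,2,4,8,\dots$ and gives them weights $1,1,2,4,\dots$. This takes time $O(p)$ if the largest is selected first and each later one is sought below the previous one. Let $F(y)$ count the input elements that are at most $y$, and let $G(y)$ be the weight of the selected elements that are at most $y$. A node's nonzero contribution to $F$ is rounded down to a power of two in $G$. Thus $G\le F\le2G$.

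Let $y$ be the smallest selected element with $G(y)\ge d$. Its rank is at least $d$, and at most $2(d-1)$ elements are smaller than it. We find $y$ by $O(\log n)$ halving phases on the selected elements alone. In these phases we sum the weights along with the counts, and continue in the interval where $G$ reaches $d$. The load is $O(\log p)$.

Find $y'$ symmetrically from the top, and partition the input by $y$ and $y'$. No rank of $K$ lies strictly between them, and the two outer intervals have size less than $2d$. \qed
\end{proof}

\subsection{Deterministic solution}
Without redistribution, the load may stay close to $p$ for many phases. We make these phases cheap by first sorting short runs and then using binary search, as in selection from sorted columns~\cite{FJ}. Put
\[
J=\lceil\log(4+4ds/V)\rceil,\qquad Q=sJ,\qquad \ell=\min(p,\lceil Q\log Q\rceil).
\]

\begin{algorithm}
\caption{Multiple selection with volume $O(V)$}\label{alg:det}
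\begin{algorithmic}[1]
\State apply Lemma~\ref{lem:trim}
\State each node cuts its list into at most $\lceil p/\ell\rceil$ runs of length at most $\ell$ and sorts each run
\For{$j=1,\dots,J$}
\State apply a halving phase to the intervals that contain a marked rank
\EndFor
\State finish by Lemma~\ref{lem:finish}
\end{algorithmic}
\end{algorithm}

\subsubsection{Analysis of Algorithm~\ref{alg:det}}
\begin{lemma}\label{lem:det}
Algorithm~\ref{alg:det} takes time $O(\Td(K,V))$, volume $O(V)$ and $O(\log n)$ rounds. For $r=1$ its comparison time is at most $p\log\ell+O(p)$.
\end{lemma}
\begin{proof}
After the loop, an interval with a marked rank has size at most $4d/2^J\le V/s$, so $(*)$ holds. Since $J=O(\log n)$, the bounds on volume and rounds follow.

Merge sorting the runs takes time $O(p\log\ell)$ and at most $p\log\ell+O(p)$ comparisons per node. In the loop, an interval occupies a contiguous piece of each run. A node reads off the $8$-sample of each piece in constant time and compresses their union. Together with the two compressions in the tree this makes four, as Lemma~\ref{lem:sample} permits. The node then locates the new pivots in each piece by binary search.

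At most $2Q$ intervals are split. Apart from the overhead, the loop therefore costs $O(Q\lceil p/\ell\rceil\log\ell)$. If $\ell<p$, this is $O(p)$ by the choice of $\ell$. If $\ell=p$, it is $O(p\log\ell)$, because $Q=O(r\log n)=O(p)$.

The total time is $O(\OPT(K)/p+p\log\ell)$. From $J\le(3+\log s)\log(4+d/V)$ we get
\[
\log\ell=O(\log Q)=O\big(\log s+\log\log(4+d/V)\big).
\]
For $r=1$ we have $\ell<p$ and $\OPT(K)=O(n)$, so everything except the sorting takes time $O(p)$. \qed
\end{proof}

\subsection{Randomized solution}
\begin{lemma}\label{lem:rand}
There is a Las Vegas algorithm with expected time $O(\Tr(K,V))$, expected volume $O(V)$ and $O(\log n)$ rounds.
\end{lemma}
\begin{proof}
We reach $(*)$ by sampling as in~\cite{FR}. Sample each element independently with probability $\theta=1/\lceil\log n\rceil$. For each marked $k$, select the sample elements whose ranks within the sample are $\lfloor\theta k\rfloor-5p$ and $\lfloor\theta k\rfloor+5p$, omitting those that do not exist. This is done by $O(\log n)$ halving phases on the sample, without redistribution. Then partition the input by the at most $4s$ selected elements, using binary search, and apply Lemma~\ref{lem:finish}.

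Let $Y_j$ count the sampled elements among the $j$ smallest. By the Chernoff bound,
\[
\Pr\big[|Y_j-\theta j|>4p\big]\le2\exp\big(-16p^2/(3\theta n)\big)\le n^{-3}.
\]
Likewise, a node samples more than $2\theta p$ elements with probability at most $\exp(-\theta p/3)$. With probability at least $1-1/n$ none of these events occurs.

In that case the phases on the sample take time $O(\theta p\log n+p)=O(p)$. Moreover, on each side of a marked $k$ there is a pivot, or an end of the input, within $10p/\theta=O(V/s)$ ranks. So $(*)$ holds. The partition takes time $O(p+p\log s)$.

In the remaining case the algorithm is still correct, with time $O(p\log n)$ and volume $O(n)$. This adds $O(1)$ to the expectations. \qed
\end{proof}

\section{Lower bounds and the trade-off}
Once the random bits are fixed, an execution is determined by the outcomes of its comparisons. We cut each round into \emph{steps}. In a step, any messages that are due are sent first, and then every node makes at most one comparison. The number of steps is the comparison time.

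\subsection{Many segments}
An output element has the same rank in every total order consistent with the outcomes. It is therefore comparable to all other elements in the partial order that the outcomes generate. So \emph{the outcomes determine the segment of every element}.

On a uniformly random input, this forces at least $\log(n!/\prod_i\Delta_i!)$ comparisons in expectation, and it always forces $n-1$. This gives the usual bound $\Omega(\OPT(K)/p)$ on the comparison time. The next lemma applies the same counting to a small set of nodes.

\begin{lemma}\label{lem:entropy}
Let $rp\log n\le V\le n$ and $s=s(K,V)\ge11$. A Las Vegas algorithm that moves at most $V/4$ elements in expectation has expected comparison time at least $\frac p2\log\frac s{11}$.
\end{lemma}
\begin{proof}
Let $q=\lfloor V/p\rfloor$, $N=qp\ge V/2$ and $a=\lceil N/s\rceil\le2N/s$. There is a set $A$ of $N$ ranks with at most $a$ ranks in each segment. If $\Delta_s\ge a$, take them from the first $s$ segments. Otherwise take them from segments $s,s+1,\dots$, which contain more than $V$ ranks by the minimality of $s$.

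Call the $N$ elements of the first $q$ nodes \emph{hidden}. Give them the ranks in $A$ by a uniformly random bijection, and place the other ranks in a fixed way. Fix the random bits of the algorithm. The \emph{record} of an execution lists, in order, the outcomes of the comparisons made by the first $q$ nodes and the rank of each hidden element when it is first sent. The other nodes compare only elements of recorded or fixed rank, so the record determines the execution.

Suppose a record has $c$ comparisons and leaves $u$ hidden elements unmoved. Give it weight $2^{-c}u!/N!$. The records are the leaves of a tree in which a comparison has at most two branches and the $i$-th disclosed rank has at most $N-i+1$. Hence the weights sum to at most one. The record determines the segments of the $u$ unmoved elements, so its probability is at most $a^u/N!$. By Gibbs' inequality, the expected logarithm of probability divided by weight is nonnegative. Thus
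\[
\E[c]\ge\E\Big[\log\frac{u!}{a^u}\Big]\ge\E\Big[u\log\frac u{ea}\Big].
\]
Now average over the random bits as well. The function $u\log(u/(ea))$ is convex, and it is increasing for $u\ge a$. Also $\E[u]\ge N-V/4\ge N/2\ge ea$. Therefore
\[
\E[c]\ge\frac N2\log\frac N{2ea}\ge\frac N2\log\frac s{11}.
\]
The comparison time is at least $c/q$, which proves the lemma. \qed
\end{proof}

\subsection{Large boxes}
The adversary below needs a large set of inputs in which the elements vary independently. Without the constraints involving constants, the next lemma is the estimate of Kahn and Kim~\cite{KK}; see also~\cite{CFJJM}. The map in its proof is Stanley's transfer map~\cite{Stanley}.

\begin{lemma}\label{lem:box}
Let $\mathcal O\subseteq(0,1)^\nu$ be a nonempty set defined by constraints $a_i<x_i<b_i$ for all $i$, and $x_i<x_j$ for all $(i,j)$ in a set $E$. Then $\mathcal O$ contains a product of open intervals of volume at least $e^{-\nu}\vol\mathcal O$.
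\end{lemma}
\begin{proof}
Let $\mathcal W$ be the set of $w\ge0$ for which some $y$ satisfies $a_i\le y_i-w_i$ and $y_i\le b_i$ for all $i$, and $y_i\le y_j-w_j$ for all $(i,j)\in E$. It is compact and convex. For such $w$ and $y$, the box $\prod_i(y_i-w_i,y_i)$ lies in $\mathcal O$.

The map
\[
w_j=x_j-\max\big(\{a_j\}\cup\{x_i:(i,j)\in E\}\big)
\]
sends $\mathcal O$ into $\mathcal W$, as $y=x$ shows. Since $E$ is acyclic, the map can be applied one coordinate at a time in reverse topological order. Each such change subtracts from one coordinate a function of the others, so it preserves volume. Thus $\vol\mathcal W\ge\vol\mathcal O>0$.

Let $w^*$ maximize $\prod_iw_i$ on $\mathcal W$. Differentiating along the line from $w^*$ to any $w\in\mathcal W$ gives $\sum_iw_i/w_i^*\le\nu$. So $\mathcal W$ lies in a simplex of volume $\frac{\nu^\nu}{\nu!}\prod_iw_i^*\le e^\nu\prod_iw_i^*$. \qed
\end{proof}

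\subsection{An adversary for one rank}\label{sec:adv}
For use in Section~\ref{sec:two} we allow some replication. Suppose that every node has $m\le p$ \emph{private} elements, which initially no other node holds. The remaining elements may be held by any nodes. Our basic model has $m=p$.

\begin{lemma}\label{lem:adv}
Let $M\ge p$, and let $L\ge2$ be an integer with
\[
6L^{2L}M\le\min(k,n+1-k,pm).
\]
Suppose a deterministic algorithm selects rank $k$, always moves at most $M$ elements, and has comparison time at most $tm$. Then $(t+3)2^t\ge L/(2e)$.
\end{lemma}

The idea is that $t$ comparisons per element leave, on average, about a $2^{-t}$ fraction of a node's elements undecided relative to a random small interval. The adversary makes the algorithm wait for such elements $L$ times in a row, each time at different nodes.

\begin{proof}
\emph{Layout.} Put
\[
b=L^2,\qquad g=\lceil L(2M+2)/m\rceil,\qquad q_j=gb^{L-1-j},\qquad C_j=mq_j
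\]
for $0\le j<L$. For $0\le j\le L$, cut $(0,1)$ into $b^j$ equal open intervals, called the \emph{cells} of level $j$. A cell of level $j<L$ has $b$ children, and we give it a \emph{crew} of $q_j$ nodes. All crews are disjoint. Together they have $P_0=LC_0\le5L^{2L}M$ private elements, since $gm\le5LM$. The hypothesis gives $P_0\le pm$, so there are enough nodes. It also gives $P_0+2\le k$, $P_0\le n-k$ and $L\le m$.

\medskip\noindent\emph{State.} The adversary keeps a current cell $Z$ and three kinds of elements.
\begin{itemize}
\item A \emph{fixed} element has a real value. Values are always chosen from sets of positive measure, so we keep them distinct and off the endpoints of cells.
\item A \emph{pending} element is an unmoved private element of a node $v$ in the crew of $Z$ or of a descendant of $Z$. The pending elements of $v$ take values in its cell. Jointly they range over a set $\mathcal O_v$ as in Lemma~\ref{lem:box}, where we rescale that cell to $(0,1)$.
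\item A \emph{reserve} element ranges over an open interval containing the closure of $Z$.
\end{itemize}
Let $R$ be the number of reserve elements, $P$ the number of fixed or pending elements in $Z$, and $\tau$ the number of steps made so far. We maintain four invariants.
\begin{enumerate}
\item[(I1)] Every input with distinct values, obtained by choosing a point in each $\mathcal O_v$ and in each reserve interval, agrees with all answers given.
\item[(I2)] Exactly $k-R$ elements are fixed to the left of $Z$.
\item[(I3)] $R\ge P+2$.
\item[(I4)] $\vol\mathcal O_v\ge2^{-\tau}$ for every node $v$ with pending elements.
\end{enumerate}
Initially $Z=(0,1)$, and the $P_0$ private elements of the crews are pending and unconstrained in their cells. Of the other elements, $k$ are in reserve with interval $(-1,2)$, and the rest are fixed above $1$.

While the invariants hold, the algorithm must make another step. Indeed, we may put all reserve elements in $Z$, below its other elements, in any order. By (I2) the largest of them has rank $k$, and by (I3) there are at least two choices for it. In particular, $\tau<tm$ throughout.

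The adversary plays stages $j=0,\dots,L-1$. At the start of stage $j$, the cell $Z$ has level $j$. A stage has three parts.

\medskip\noindent\emph{Passing to boxes.} For each node $v$ in the crew of $Z$, shrink $\mathcal O_v$ to the box of Lemma~\ref{lem:box}. By (I4) its volume is at least $\delta^m$, where $\delta=2^{-t}/e$. At most $M$ of the crew's $C_j$ private elements are already fixed, because the rules below have so far fixed only the moved ones. Count each of these as a side of length one. Then the $C_j$ rescaled side lengths have product at least $\delta^{C_j}$. By the inequality of arithmetic and geometric means, the sides $w_i$ of the crew's pending elements satisfy
\begin{equation}\label{eq:sides}
\sum_iw_i\ge\delta C_j-M.
\end{equation}
Choose a default value in each of these sides.

\medskip\noindent\emph{Descending.} Pick a child $Z'$ of $Z$ uniformly at random. Let $X$ be the set of the crew's pending elements whose side contains the closure of $Z'$. They join the reserve, with their sides as intervals. Fix the crew's other pending elements at their defaults. For every node $v$ whose cell lies within another child of $Z$, fix its pending elements at a point of $\mathcal O_v$.

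Of the $P$ elements that were in $Z$, let $B$ now be fixed to the left of $Z'$, and let $P'$ be fixed or pending in $Z'$. Then
\[
B+|X|+P'\le P\le R-2.
\]
Fix $B+|X|$ of the old reserve elements to the right of $Z$. The reserve now has $R-B\ge P'+2$ elements, and $k-R+B$ elements are fixed to the left of $Z'$. So the invariants hold with $Z'$ as the current cell.

\medskip\noindent\emph{Waiting.} Let
\[
\tau_j=\Big\lfloor\frac{|X|-P'-M-2}{2q_j}\Big\rfloor.
\]
If $\tau_j\le0$, the stage ends. Otherwise, fix all remaining old reserve elements to the left of $Z'$, so that the reserve is exactly $X$. Then let the algorithm make $\tau_j$ steps under the following rules.
\begin{itemize}
\item A reserve element about to be sent or compared is first fixed in its interval, to the left of $Z'$.
\item A pending element of $v$ about to be sent is fixed at a value where the section of $\mathcal O_v$ has volume at least $\vol\mathcal O_v$. By Fubini's theorem such values have positive measure. (In dimension zero a point has volume one.)
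\item A comparison at $v$ now involves only fixed elements and pending elements of $v$. If both are fixed, their values decide. Otherwise we give an answer that keeps at least half of the volume of $\mathcal O_v$, and add it as a constraint.
\end{itemize}
These rules preserve (I1), (I2) and (I4), and they do not change $P'$. Until it is sent, an element of $X$ is held only by a node in the crew of the parent cell $Z$. So at most $M+2q_j\tau_j$ elements leave the reserve, and (I3) holds as well.

\medskip\noindent\emph{Counting the steps.} A side of rescaled length $w$ contains the closures of at least $wb-2$ children. So~\eqref{eq:sides} gives, in stage $j$,
\[
\E|X|\ge\delta C_j-M-2C_j/b.
\]
Before $Z'$ is drawn, each of the $P$ elements in $Z$ is tied to one child by its value, its default value, or the cell of its node. It counts in $P'$ only if that child is drawn. Hence the conditional expectation of $P'$ is at most $P/b$, and by induction
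\[
\E P'\le P_0/b^{j+1}=LC_j/b.
\]
Using $(L+2)/b\le2/L$ and $C_j\ge L(2M+2)$, we obtain
\[
\E\tau_j\ge\frac m2\Big(\delta-\frac{L+2}b-\frac{2M+2}{C_j}\Big)-1\ge\frac m2\Big(\delta-\frac3L\Big)-1.
\]
For every outcome of the random choices, $\sum_j\tau_j\le\sum_j\max(\tau_j,0)<tm$. Taking expectations and using $L\le m$ gives $t\ge L\delta/2-5/2$. This implies the claim. \qed
\end{proof}

\begin{corollary}\label{cor:adv}
Let $M\ge p$ and $D=\log\big(\min(k,n+1-k,pm)/M\big)\ge2$. A deterministic algorithm that selects rank $k$ and moves at most $M$ elements has comparison time at least $m(\log D-2\log\log D-O(1))$.
\end{corollary}
\begin{proof}
We may assume that $D$ is large. Then $L=\lfloor D/(3\log D)\rfloor$ satisfies $L\ge2$ and $6L^{2L}\le2^D$. By Lemma~\ref{lem:adv}, either $t>\log L$ or $2^t\ge L/(2e(\log L+3))$. Both imply the bound. \qed
\end{proof}

\subsection{Time--volume trade-off}
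\begin{theorem}\label{thm:main}
Let $n=p^2$, let $K$ be any set of $r\ge1$ ranks, and let $rp\log n\le V\le n$. The following hold for comparison-based multiple selection.
\begin{enumerate}
\item There is a deterministic algorithm with time $O(\Td(K,V))$ and volume $O(V)$. Every deterministic algorithm that moves at most $V/4$ elements has comparison time $\Omega(\Td(K,V))$.
\item There is a Las Vegas algorithm with expected time $O(\Tr(K,V))$ and expected volume $O(V)$. Every Las Vegas algorithm that moves at most $V/4$ elements in expectation has expected comparison time $\Omega(\Tr(K,V))$.
\end{enumerate}
The algorithms use $O(\log n)$ rounds. The lower bounds hold for any number of rounds.
\end{theorem}
\begin{proof}
The algorithms are those of Lemmas~\ref{lem:det} and~\ref{lem:rand}. For the lower bounds it suffices to treat each term separately. The bound $\Omega(\OPT(K)/p)$ always holds, and it covers either of the other terms when that term is $O(p)$. Lemma~\ref{lem:entropy} gives the term $p\log s(K,V)$. Corollary~\ref{cor:adv}, with $m=p$, $M=V/4$ and a rank $k\in K$ attaining $d(K)$, gives the last term of $\Td$. \qed
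\end{proof}

\begin{theorem}\label{thm:median}
There is a constant $c$ such that the following holds for $n=p^2$ and $cp\log n\le V\le n/16$. Among deterministic comparison-based median algorithms that move at most $V$ elements, the optimal comparison time is
\[
\frac np\Big(\log\log\frac nV\pm O\Big(\log\log\log\frac nV\Big)\Big).
\]
In particular, every deterministic comparison-based time optimal median algorithm moves $\Omega(n)$ elements on some input.
\end{theorem}
\begin{proof}
The lower bound is Corollary~\ref{cor:adv} with $m=p$ and $M=V$. For the upper bound, run Algorithm~\ref{alg:det} with $V/c$ in place of $V$, where $c$ is large enough that the volume is at most $V$. Here $s\le3$, so $Q=O(\log(n/V))$ and
\[
\log\ell\le\log\log(n/V)+\log\log\log(n/V)+O(1).
\]
Now apply Lemma~\ref{lem:det}. For the last statement, note that time $O(p)$ is compatible with the lower bound only if $n/V=O(1)$. \qed
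\end{proof}

Two examples show how the answer depends on $K$.

\emph{Quantiles.} For $r\le p/\log n$ evenly spaced ranks, $\OPT(K)=\Theta(n\log(r+1))$ and
\[
\Td=\Theta\big(p\log(r+1)+p\log\log(4+n/V)\big).
\]
For constant $r$, deterministic time optimality thus requires linear volume. For $r\ge\log^\gamma n$, with any fixed $\gamma>0$, volume $O(rp\log n)$ suffices. So asking for more ranks can reduce the traffic that time optimality requires.

\emph{Ranks $1,2,4,8,\dots$} Here $\OPT(K)=\Theta(n)$ and $s(K,V)=\Theta(\log(2n/V))$. Hence $\Tr=\Theta(p\log\log(4n/V))$. For this rank set, unlike the median, even a Las Vegas algorithm must move $\Omega(n)$ elements to be time optimal.

\section{Multiple selection with two copies}\label{sec:two}
\subsection{Motivation}
Graph problems in the congested clique usually give the weight of an edge to both of its endpoints. Suppose accordingly that the elements are $a_{uv}$ for $1\le u,v\le p$, and that $a_{uv}$ is initially held by both $u$ and $v$. We call this an \emph{edge input}. The adversary of Section~\ref{sec:adv} depends on elements that only one node can examine. With an edge input, nodes can instead pass work to each other without passing elements.

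\subsection{Balancing the load}
The next lemma uses the familiar division into vertices of high and low degree, which reflects the bound $O(\sqrt N)$ on the arboricity of a graph with $N$ edges~\cite{CN}.

\begin{lemma}\label{lem:relist}
Suppose that $N\ge1$ elements of an edge input are active, each listed at one of its endpoints. They can be relisted at endpoints so that the load is at most $3\sqrt N$. This takes $O(1)$ rounds and time $O(\sqrt N\log(r+1)+r+\sqrt p)$. The only communication is an announcement of fewer than $\sqrt N$ node identifiers to all nodes.
\end{lemma}
\begin{proof}
All nodes know $N$ from the ranks of the pivots. Call a node \emph{heavy} if it lists more than $\sqrt N$ elements, and \emph{light} otherwise. Fewer than $\sqrt N\le p$ nodes are heavy. They report to node~1, which announces the $i$-th identifier through tree $i$.

Remove from the lists all elements with a heavy endpoint. For this, a heavy node drops its whole list and a light node scans its list. Assign every $a_{uv}$ with a heavy endpoint, active or not, to its light endpoint if it has one, and to $u$ otherwise. A node is assigned at most $2\sqrt N$ elements, all of which it already holds. It locates each of them among the ends of the active intervals by binary search, and lists the active ones. \qed
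\end{proof}

\subsection{Algorithm and analysis}
Fix $0<\varepsilon\le1/4$. Let $\rho=r+1$, $H=\lceil n^{\varepsilon/2}\rceil$, $f_1=1$ and $f_{i+1}=\rho^{f_i}$. As in~\cite{Nowicki}, the sample sizes grow like a tower. We cap them to keep the number of moved elements small.

\begin{algorithm}
\caption{Multiple selection on an edge input}\label{alg:two}
\begin{algorithmic}[1]
\State list each $a_{uv}$ at node $u$
\For{$i=1,2,\dots$ while some interval is active}
\State relist the active elements by Lemma~\ref{lem:relist}
\State split all active intervals by a phase with $h_i=4\min(H,\rho^{4f_i+1})$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:two}
Fix $0<\varepsilon\le1/4$ and let $r\le n^{1/2-\varepsilon}$. On an edge input, Algorithm~\ref{alg:two} deterministically selects any $r$ ranks in time $O(\frac np\log(r+1))$ and $O(\log^*_{r+1}n)$ rounds, and moves $O(rn^{1/2+\varepsilon})$ elements. Its communication consists of $O(rn^{1/2+\varepsilon})$ words and the announcement of $O(p)$ node identifiers to all nodes.
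\end{theorem}
\begin{proof}
Let $N_i$ be the number of active elements before iteration $i$. Let $i^*=O(\log^*_\rho n)$ be the first index with $h_i=4H$. For $i<i^*$, iteration $i$ leaves at most $r$ active intervals, each of size at most $n/\rho^{4f_i+1}$. So $N_{i+1}\le n/f_{i+1}^4$, and therefore $\sqrt{N_i}\le p/f_i^2$ for all $i\le i^*$.

We have $\log h_i=O(f_i\log\rho)$. By Lemmas~\ref{lem:phase} and~\ref{lem:relist}, iteration $i\le i^*$ thus takes time $O((p/f_i)\log\rho)$ apart from the overhead. These costs sum to $O(p\log\rho)$, because $f_i\ge2^{i-1}$.

From $i^*$ on, each iteration divides the sizes of the active intervals by at least $H$. There are at most $2/\varepsilon+1$ such iterations, and each obeys the time bound for iteration $i^*$. This also bounds the number of rounds.

The overhead of one iteration is $O(H(r+\sqrt p)\log n)=O(n^{1/2-\varepsilon/2}\log n)$, which sums to $o(p)$. The phases have total volume $O(Hrp\log^*n)=O(rn^{1/2+\varepsilon})$. Relisting moves no elements, and it announces at most $\sum_i\sqrt{N_i}=O(p)$ identifiers. \qed
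\end{proof}

The time and round bounds are those of~\cite{Nowicki}, and the time is optimal for evenly spaced ranks. The saving is in moved elements: if each identifier is counted once per recipient, the announcements cost $O(n)$ words. Our lower bounds allow such traffic for free, so the second copy is what removes the double logarithm.

Copying a fixed fraction below one of each node's elements is not enough. Suppose that every node keeps $\beta p$ private elements and that at most $n^{1-\gamma}$ elements move, for constants $\beta,\gamma>0$. Then Corollary~\ref{cor:adv} still gives comparison time $\Omega(p\log\log n)$ for the deterministic median.

\section{Summary}
Redistribution is necessary for deterministic time optimal median finding by comparisons, and a constant fraction of the input has to move. For a general rank set and volume $V\ge rp\log n$, limiting the volume has two costs. All algorithms pay of order $\log s(K,V)$ operations per element, and deterministic ones also pay of order $\log\log(4+d(K)/V)$. On edge inputs the second cost can be avoided, when only moved elements are counted.

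We have not optimized the number of rounds in Theorem~\ref{thm:main}, and we do not treat volumes below $rp\log n$. The leading constant for a growing number of ranks remains open, as does the trade-off for algorithms that may do arithmetic on the elements.

\end{document}
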